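# Uniform existence of local linear likelihood fitting for discrete-valued time series: a Gumbel law for the critical bandwidth

Claude

*Autonomous unpublished manuscript*

With a discrete response, the local linear maximum likelihood (LLML) estimator may fail to exist. We study the critical bandwidth $H_n$ above which it exists at every point of a convex body $A\subset\mathbb R^d$. We consider canonical exponential families, such as the binomial and Poisson, with stationary data that are β-mixing at a logarithmic rate and satisfy smoothness and density conditions. The kernel support is a symmetric convex body, either smooth with positive curvature or a polytope. We approximate the distribution of $H_n$ in every fixed dimension, and obtain a Gumbel law with explicit centring under a regularity condition at the least favourable point of $A$. The centring depends on the face numbers of a random polytope in the kernel support, which enter through an exact formula for the probability of linear separation. Under the same conditions, for $d\ge2$, the estimator still fails at bandwidths for which windows of all zeros or all ones have disappeared.

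**AMS 2000 subject classifications:** Primary 62G08, 62M10; secondary 60D05, 60G70.

**Keywords and phrases:** Local likelihood, Separation, Discrete-valued time series, β-mixing, Random polytope, Gumbel distribution.

## 1. INTRODUCTION

Local likelihood is a standard way of smoothing binary and count data (Tibshirani and Hastie [24], Fan, Farmen and Gijbels [9]). Peng and Lu [17] studied the uniform consistency of its local linear version for β-mixing time series, with $nh^d$ growing like a power of $n$. They allow for estimating equations that have no solution, and they attribute difficulties in their simulation to windows whose responses are all zeros or all ones. Fan and Zhang [10] describe the same difficulty and review earlier reports of it. This raises the question of the present paper: how large must the bandwidth be for the whole fitted curve to exist, and are these pure windows really the last obstacle?

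For parametric models, non-existence is characterised by separation of the data (Silvapulle [23], Albert and Anderson [2], Sablica, Hornik and Rusch [21]). Cover [7] computed the probability of separation for fair binary labels. For Gaussian covariates, Candès and Sur [5] found a phase transition and Kuchelmeister [15] gave a formula in terms of intrinsic volumes. Chardon, Lerasle and Mourtada [6] obtained finite-sample bounds that are sharp up to constants. These results concern a single fit, whereas a local estimator requires a continuum of overlapping fits.

The closest results for moving windows concern the largest empty window. Its Gumbel law is due to Janson [12, 13]; see also Hall [11], Aaron, Cholaquidis and Fraiman [1] and Penrose [18]. For $d=1$ our problem is also related to the longest monotone run in an independent sequence (Csáki and Földes [8]). We know of no limit law for the largest separated window when $d\ge2$, even for independent data.

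Under the mixing, smoothness and kernel conditions A1–A3 below, we approximate the distribution of the critical bandwidth. Under the further condition A4 on the least favourable point, we derive its Gumbel limit. If the responses at that point are unbalanced and $d\ge2$, Janson's centring acquires a new divergent term:

- For a smooth kernel support the term is $\frac{d-1}{d+1}\log\log n$, and the constant involves the affine surface area.
- For a polytope, as with product kernels, the term is $(d-1)\log\log\log n$.

Pure windows therefore give the first order of the threshold but not its location. The main tool is an exact formula expressing the probability of separation, for independent biased labels on a Poisson sample, through face numbers of a random polytope.

Section 2 sets out the model. Section 3 contains the assumptions, theorems and proofs. Examples are worked out in Section 4, and Section 5 concludes.

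## 2. TIME SERIES LOCAL LINEAR MODEL AND SEPARATION

Let $(Y_t,X_t)$ be strictly stationary, where $X_t\in\mathbb R^d$ and $Y_t$ takes the integer values from $0$ to $y^*$, with $1\le y^*\le\infty$. Suppose that

$$P(Y_t=y\mid X_t=x)=a(y)\exp\{yf(x)-\phi(f(x))\},\tag{1}$$

where $a(y)>0$ and $\phi$ is finite on $\mathbb R$. This includes the Bernoulli, binomial and Poisson families. The local log likelihood at $x$ is

$$\sum_{t=1}^n\{Y_t\ell(X_t)-\phi(\ell(X_t))\}K((X_t-x)/h),\tag{2}$$

where $\ell$ ranges over the affine functions on $\mathbb R^d$. The kernel $K\ge0$ vanishes outside a convex body $S=-S$ and is positive in its interior. We say that the LLML estimator *exists* at $x$ if (2) has a unique maximiser $\hat\ell$, and then $\hat f(x)=\hat\ell(x)$. The critical bandwidth is

$$H_n=\sup\{h>0:\ \text{the LLML estimator fails to exist at some }x\in A\}.$$

**Definition 2.1.** *Label $X_t$ low if $Y_t=0$, high if $Y_t=y^*$, and middle otherwise. A finite labelled set is separated if some nonzero affine function is $\le0$ at its low points, $\ge0$ at its high points and zero at its middle points. A region is separated if the points in it are. It is pure if its points are all low or all high.*

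Separation is preserved when points are deleted, and when the labels low and high are exchanged. The following is the classical criterion [2, 23] in our setting.

**Lemma 2.1.** *We have $H_n>h$ if and only if $x+hS$ is separated for some $x\in A$.*

*Proof.* The function $y\theta-\phi(\theta)=-\log\sum_{y'}a(y')e^{(y'-y)\theta}$ is strictly concave and bounded above. It decreases if $y=0$ and increases if $y=y^*$. It tends to $-\infty$ as $\theta\to\infty$ if $y<y^*$, and as $\theta\to-\infty$ if $y>0$.

If $\ell$ separates the points of positive weight, (2) never decreases in the direction $\ell$, so it has no unique maximiser. If these points are not separated, they affinely span $\mathbb R^d$. Then (2) is strictly concave and tends to $-\infty$ along every ray, so it has a unique maximiser.

Finally, $hS$ lies in the interior of $h'S$ for $h'>h$, and a sufficiently small enlargement of a closed window adds no points. □

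Let $p(x)$ be the larger and $q(x)$ the smaller of $P(Y_t=0\mid X_t=x)$ and $P(Y_t=y^*\mid X_t=x)$. Thus $q=0$ if $y^*=\infty$. With $g$ the density of $X_t$ and $|\cdot|$ denoting volume, put

$$\lambda(x)=g(x)\{1-p(x)\},\qquad \lambda_*=\min_A\lambda,\qquad N=nh^d|S|.$$

## 3. UNIFORM EXISTENCE

We treat a single window first, then a window moving over a Poisson sample, and finally the time series.

### 3.1 Assumptions

**A1** The process $(Y_t,X_t)$ is strictly stationary and satisfies (1). Its β-mixing coefficients satisfy $\beta(k)=o((\log k)^{-6})$.

**A2** The set $A$ is a convex body contained in a bounded open set $O$. On $O$, the functions $f$ and $g$ are Lipschitz and $g$ is bounded away from zero. There are $C$ and $k_0$ such that, for almost every $x\in O$ and every ball $B\subset O$ of radius $r$,

$$P(X_k\in B\mid X_0=x)\le\begin{cases}Cr,&0<|k|\le k_0,\\ Cr^d,&|k|>k_0.\end{cases}$$

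**A3** Either $S$ is a polytope (an interval if $d=1$), or it has a $C^2$ boundary with positive Gaussian curvature.

**A4** (i) Either $f$ and $g$ are constant on $A$, and $x_*$ is any point of $A$, or $\lambda$ has a unique minimiser $x_*$ on $A$. (ii) For some $J>0$ and $\gamma\ge0$,

$$\int_A\exp\{-z(\lambda(x)/\lambda_*-1)\}\,dx\sim Jz^{-\gamma},\qquad z\to\infty.$$

(iii) Either $p(x_*)>q(x_*)$ (the *unbalanced* case), or $p\equiv q$ on $A$ (the *balanced* case).

**Remark 3.1.** *Any polynomial mixing rate satisfies A1. The last condition of A2 follows from uniformly bounded pair densities, as assumed in [17]. It also permits $X_t$ to consist of lags of a series with bounded joint densities. Assumption A4 is needed only for Theorem 3.4(b, c). In the constant case, $\gamma=0$ and $J=|A|$. At a nondegenerate interior $C^2$ minimum, $\gamma=d/2$ and $J=(2\pi\lambda_*)^{d/2}\{\det\nabla^2\lambda(x_*)\}^{-1/2}$.*

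### 3.2 Theorems

Let $D$ be a bounded Borel set of positive volume, and let $\Pi_s$ be a uniform Poisson sample in $D$ of mean size $s$. For $0\le k\le d$, take $k$ further independent uniform points in $D$. Let $u_k(s)$ be the probability that some nonzero affine function vanishes at these $k$ points and is $\le0$ on $\Pi_s$. Then $u_0=1$. By Mecke's formula [16],

$$F_{k-1}(s)=s^ku_k(s)/k!,\qquad 1\le k\le d,$$

is the expected number of $(k-1)$-dimensional faces of the convex hull of $\Pi_s$. Define

$$e_d(v)=\sum_{k=0}^d(-1)^{d-k}\frac{v^k}{k!},\qquad \Psi(\mu,s)=\sum_{k=0}^d\frac{\mu^k}{k!}u_k(s)+e^{-s}e_d(\mu).$$

**Theorem 3.1.** *Label a uniform Poisson sample in $D$, of mean size $\nu$, independently as low, high and middle with probabilities $p$, $q$ and $1-p-q$, where $q\le p$. Put $\mu=(1-p)\nu$ and $s=(p-q)\nu$. The probability that the sample is separated is*

$$\pi(\nu)=e^{-\mu}\Psi(\mu,s)-e^{-\nu}e_d((1-p-q)\nu).\tag{3}$$

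*Proof.* Identify the affine functions with $\mathbb R^{d+1}$. For a polyhedral cone $\mathcal C$, let $\chi(\mathcal C)$ be the Euler characteristic of its intersection with the unit sphere. It equals $1-(-1)^j$ if $\mathcal C$ is a $j$-dimensional subspace, and $1$ otherwise.

Take $\mathcal C$ to be the cone defined by the constraints of Definition 2.1, for points in general position. If it is a nonzero subspace, its elements vanish at all the points, so there are at most $d$ points. These are affinely independent, and hence must all be middle. Therefore

$$\chi=I(\text{separated})+\sum_{k=0}^d(-1)^{d-k}I(\text{exactly $k$ points, all middle}).\tag{4}$$

For any polyhedral cone $\mathcal C$ and any point $z$, additivity of the Euler characteristic gives

$$\chi(\mathcal C\cap\{\ell(z)\le0\})+\chi(\mathcal C\cap\{\ell(z)\ge0\})=\chi(\mathcal C)+\chi(\mathcal C\cap\{\ell(z)=0\}).\tag{5}$$

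Condition on the positions, multiply (5) by $q$, and apply it to one point at a time. It follows that $E\chi$ is unchanged if each point is instead low with probability $p-q$, middle with probability $1-p$, and deleted with probability $q$.

In the new scheme, the low and middle points form independent Poisson samples of mean sizes $s$ and $\mu$. Thus (4) gives $E\chi=e^{-\mu}\Psi(\mu,s)$. In the original scheme it gives $E\chi=\pi(\nu)+e^{-\nu}e_d((1-p-q)\nu)$. □

Identity (5) is a form of the recursion behind Cover's theorem [7]. Related Euler relations for partitions of point sets appear in Andrzejak and Welzl [4].

From now on $F_j$, $\Psi$ and $\pi$ refer to $D=S$. Under A3, the theorems of Reitzner [19], averaged over the Poisson sample size, give

$$F_j(s)\sim a_js^{\alpha}(\log s)^{\alpha'},\qquad s\to\infty,\quad 0\le j<d,\tag{6}$$

with the following values.

| Support $S$ | $\alpha$ | $\alpha'$ | $a_j$ |
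|---|---|---|---|
| smooth, $d\ge2$ | $\frac{d-1}{d+1}$ | $0$ | $c_{d,j}\,\Omega(S)\,\lvert S\rvert^{-\alpha}$ |
| polytope | $0$ | $d-1$ | $c'_{d,j}\,\mathrm{flag}(S)$ |

Here $\Omega(S)$ is the affine surface area, $\mathrm{flag}(S)$ is the number of maximal chains of faces, and the positive constants depend only on $d$ and $j$. For $d=1$, $a_0=2$. The planar case is due to Rényi and Sulanke [20], and Kabluchko [14] computes $c_{d,j}$.

Fix $\delta>0$ and let $p\in[\delta,1-\delta]$, so that $\mu\asymp\nu$. As $\nu\to\infty$, we have $e_d(\mu)\sim\mu^d/d!$. Hence, uniformly in $p$ and $q$,

$$1\le\Psi\le C\mu^d,\qquad \pi(\nu)\sim e^{-\mu}\Psi(\mu,s).\tag{7}$$

The functions $u_0,\dots,u_{d-1}$ and $u_d(s)+e^{-s}$ are positive and continuous on $[0,\infty)$, and regularly varying by (6). Therefore

$$\Psi(\mu',s')\sim\Psi(\mu,s)\quad\text{whenever }\mu'\sim\mu\text{ and }1+s'\sim1+s.\tag{8}$$

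Also, (3) and $u_k\le1$ show that, at intensity $\nu$, every bounded Borel set $D$ satisfies

$$P(D\text{ is separated})\le Ce^{-c\nu|D|}.\tag{9}$$

We now let the window move. Let $\sigma_S$ be the surface area measure of $S$, that is, the image of surface measure under the outer normal map. Put

$$\kappa=\frac1{2^d\,d!\,|S|^{d-1}}\int|\det(v_1,\dots,v_d)|\,\sigma_S(dv_1)\cdots\sigma_S(dv_d).$$

This is Janson's shape constant. It equals $1$ for cubes and whenever $d\le2$. Put also

$$\vartheta=1\quad(d\ge2),\qquad \vartheta=\frac{2(1-q)^2}{(1+p-2q)(2-p-q)}\quad(d=1).$$

**Theorem 3.2.** *Suppose A3 holds and $|S|=1$. Label a stationary Poisson process of intensity $\nu$ as in Theorem 3.1, and let $\mathcal B=\{x:x+S\text{ is separated}\}$. For every fixed cube $Q$, as $\nu\to\infty$,*

$$P(\mathcal B\cap Q\ne\emptyset)\sim\kappa\vartheta|Q|\,\mu^de^{-\mu}\Psi(\mu,s),$$

*uniformly in $p\in[\delta,1-\delta]$ and $0\le q\le\min(p,1-p)$.*

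*Proof.* It suffices to consider sequences along which $p$ and $q$ converge. Steps 1–4 cover $d\ge2$, and also $d=1$ with $p-q\to0$. In these cases $\vartheta\to1$. We use the harmonic mean identity (Aldous [3]) and the approximation of vacant regions by cells of a hyperplane process (Hall [11]). Write $B_r$ for the ball of radius $r$ about the origin.

*Step 1: adding a thin shell.* Fix $R$ and choose $R'$ with $B_R\subset R'S$. Put $S_\pm=(1\pm R'/\mu)S$ and $T=S_+\setminus S_-$. Then $S_-\subset y+S\subset S_+$ for $y\in B_{R/\mu}$. Let $P_-$ denote probability conditional on $S_-$ being separated.

We construct a subset $\xi$ of the points in $T$ which, under $P_-$, is Poisson with intensity $\mu$ and satisfies

$$P_-(\text{the points of }S_+\text{ not in }\xi\text{ are separated})\to1.\tag{10}$$

Suppose first that $p-q\to0$. Choose a function $\ell$ separating $S_-$, using only the points there. In $T\cap\{\ell\le0\}$, put all non-low points into $\xi$. In $T\cap\{\ell>0\}$, put in all middle points, and each low point independently with probability $q/p$. The intensity is $\mu$ on both sides. The only remaining points that violate $\ell$ are unselected low points in $\{\ell>0\}$. Their expected number is at most $(p-q)\nu|T|\to0$, which proves (10).

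Suppose next that $d\ge2$ and $\lim(p-q)>0$, so that $s\asymp\nu$. Let $\xi$ consist of the non-low points of $T$. The probability that $S_-$ contains at most $d$ points is $O(\nu^de^{-\nu})=o(\pi(\nu))$. If $S_-$ contains more points and is separated, its cone of separating functions is pointed. An extreme ray gives a separating $\ell$ that vanishes at $d$ of the points, say $z_1,\dots,z_d$. The event in (10) can then fail only if $T\cap\{\ell>0\}$ contains a low point.

Write $v=|S_-\cap\{\ell>0\}|$ and $w=|T\cap\{\ell>0\}|$. By Mecke's formula, the unconditional probability of such a configuration is at most

$$e^{-\mu|S_-|}\,\frac{\nu^d}{d!}\int_{S_-^d}\sum_\pm e^{-sv}\min(1,\nu w)\,dz_1\cdots dz_d,\tag{11}$$

where the sum is over the two orientations of the hyperplane through $z_1,\dots,z_d$.

Fix $M\ge1$. The tuples with no point in $(1-M/\mu)S_-$ have measure at most $(dM/\mu)^d$, and contribute at most $C_Me^{-\mu}$. For any other tuple, dilate by the factor $1+3R'/M$ about a point $z_i\in(1-M/\mu)S_-$. This preserves $\{\ell>0\}$. By convexity, the image of $S_-$ contains $(1+3R'/\mu)S_-$, which contains $S_+$ for large $\mu$. Hence $v+w\le(1+3R'/M)^dv$, and so

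$$\nu we^{-sv}\le CM^{-1}e^{-sv/2}.$$

Mecke's formula and (6) give

$$\frac{(s/2)^d}{d!}\int_{S_-^d}\sum_\pm e^{-sv/2}\,dz\le2F_{d-1}(s|S_-|/2)\le CF_{d-1}(s)\le C'\Psi.$$

Thus (11) is at most $e^{-\mu}(C_M+C\Psi/M)$. Since $d\ge2$, (6) gives $\Psi\to\infty$. As $M$ is arbitrary, (11) is $o(\pi(\nu))$, and (10) follows.

*Step 2: the volume of $\mathcal B$ near one of its points.* For $y\in B_{R/\mu}$, let $E_y=\{\xi\cap(y+S)=\emptyset\}$. By (7) and (8),

$$P_-(y\in\mathcal B)=\frac{\pi(\nu)}{\pi(\nu|S_-|)}\to e^{-dR'},\qquad P_-(E_y)=e^{-\mu(1-|S_-|)}\to e^{-dR'}.$$

On the event in (10), $E_y$ implies $y\in\mathcal B$. Since the two probabilities have the same limit,

$$\sup_{y\in B_{R/\mu}}P_-(E_y\,\triangle\,\{y\in\mathcal B\})\to0.\tag{12}$$

Given $E_0$, the $k$th moment of the bounded variable $\mu^d|\{y\in B_{R/\mu}:E_y\text{ occurs}\}|$ is

$$\int_{B_R^k}\exp\Big\{-\mu\Big|\bigcup_i(S+y_i/\mu)\setminus S\Big|\Big\}dy\ \to\ \int_{B_R^k}\exp\Big\{-\int\max_i\langle y_i,u\rangle_+\,\sigma_S(du)\Big\}dy.\tag{13}$$

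To see the convergence, let $z$ be a boundary point with unique outer normal $u$, and let $t>0$. The point $z+tu/\mu$ eventually belongs to $S+y/\mu$ if $t<\langle y,u\rangle$, and never does if $t>\langle y,u\rangle$. Now integrate in normal coordinates. For a polytope, faces of codimension at least two contribute volume $O(\mu^{-2})$.

The limit in (13) equals $E|Z\cap B_R|^k$. Here $Z$ is the intersection of the half-spaces $\{y:\langle y,u\rangle\le t\}$ over a Poisson process of pairs $(u,t)$, $t>0$, with intensity $\sigma_S(du)\,dt$. As $\sigma_S$ is even, $Z$ is the zero cell of a stationary Poisson hyperplane tessellation, and is almost surely bounded. The mean $E|Z|^{-1}$ is the intensity of cells, which equals the intensity of vertices (Schneider and Weil [22], Sections 10.3–10.4). Hence

$$E|Z|^{-1}=\kappa.\tag{14}$$

By (12), Fubini's theorem and (13), the law of $\mu^d|\mathcal B\cap B_{R/\mu}|$ given $0\in\mathcal B$ converges to that of $|Z\cap B_R|$.

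If $y\in\mathcal B$, then $(y+S)\setminus S$ is separated, and this event is independent of $\{0\in\mathcal B\}$. For $y$ in a fixed ball $B_r$, that set has volume at least $c\|y\|$. So (9) gives

$$E\big[\mu^d|\mathcal B\cap(B_r\setminus B_{R/\mu})|\ \big|\ 0\in\mathcal B\big]\le C\int_{\|y\|>R}e^{-c\|y\|}dy.$$

Letting $R\to\infty$, we obtain, for every fixed $r>0$,

$$\mu^d|\mathcal B\cap B_r|\Rightarrow|Z|\quad\text{given }0\in\mathcal B.\tag{15}$$

*Step 3: uniform integrability of the reciprocals.* Condition on $0\in\mathcal B$, which does not affect the points outside $S$. For a point $z$ at distance $t(z)\in(0,1]$ from $S$, let $u(z)$ be the unit vector from its nearest point in $S$ towards $z$. Suppose that $\|y\|\le1$ and $\langle y,u(z)\rangle<t(z)$ for all these points. Then $y+S$ contains no sample point outside $S$, so $y\in\mathcal B$.

The pairs $(u(z),\nu t(z))$ form a Poisson process of intensity $\sigma_{S+B_{t/\nu}}(du)\,dt$ on $0<t\le\nu$. By the local Steiner formula, $\sigma_{S+B_r}$ is a polynomial in $r$ whose coefficients are nonnegative measures. The intensity is therefore at most $\sigma_{S+B_1}(du)\,dt$. Let $Z'$ be the zero cell for this larger intensity. For $\nu\ge\max(1,1/r)$, the variable $\nu^d|\mathcal B\cap B_r|$ stochastically dominates $|Z'\cap B_1|$.

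Let $Z'_x$ be the cell containing $x$. By stationarity,

$$|B_{1/2}|\,E|Z'\cap B_1|^{-1}\le E\int_{B_{1/2}}|Z'_x\cap B_{1/2}|^{-1}dx.$$

The right side is the expected number of cells meeting $B_{1/2}$. It is finite, because $j$ hyperplanes produce at most $2^j$ cells and the number meeting the ball is Poisson. The reciprocals of the variables in (15) are thus uniformly integrable, and their means converge to $\kappa$ by (14).

*Step 4: the harmonic mean identity.* The set $\mathcal B$ is open, so it meets $Q$ exactly when $V=|\mathcal B\cap Q|>0$. Let $Q_\varepsilon$ consist of the points of $Q$ at distance at least $\varepsilon$ from its boundary. The variable $|\mathcal B\cap Q_\varepsilon|/V$, read as zero when $V=0$, differs from $I(V>0)$ only if $\mathcal B$ meets $Q\setminus Q_\varepsilon$. Its mean is

$$\pi(\nu)\int_{Q_\varepsilon}E[V^{-1}\mid x\in\mathcal B]\,dx\sim\kappa|Q_\varepsilon|\mu^d\pi(\nu).$$

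This follows from Steps 2 and 3, since $B_\varepsilon\subset Q-x\subset B_r$ for a fixed $r$.

Cover $Q\setminus Q_\varepsilon$ by at most $C\varepsilon\mu^d$ balls of radius $1/\mu$. If one of them meets $\mathcal B$, the copy of $(1-C/\mu)S$ with the same centre is separated. By (7) and (8), this has probability at most $C\pi(\nu)$. Letting $\varepsilon\to0$ proves the claim in the cases considered.

*Step 5: $d=1$ and $\lim(p-q)>0$.* Let $\dots<z_i<z_{i+1}<\cdots$ be the non-low points, and put $G_i=z_{i+1}-z_i$. Let $D_i^-$ be the distance from $z_i$ to the nearest non-high point on its left. Let $D_i^+$ be the distance from $z_{i+1}$ to the nearest non-high point on its right. The intervals

$$(z_i-D_i^-,z_{i+1})\quad\text{and}\quad(z_i,z_{i+1}+D_i^+)$$

are separated. Conversely, every separated window lies in such an interval. Indeed, if the separating function is nondecreasing, all points after the first non-low point of the window are high, and the other case is symmetric. Thus index $i$ produces a separated window exactly when $G_i+D_i>1$, where $D_i=\max(D_i^-,D_i^+)$.

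For a typical index, $G,D^-,D^+$ are independent exponentials with rates $\mu,\mu',\mu'$, where $\mu'=\mu+s$. Since $\mu/\mu'$ is bounded away from one, dominated convergence gives

$$P(G+D>1)=E\min(1,e^{-\mu(1-D)})\sim e^{-\mu}\frac{2\mu'^2}{(\mu'-\mu)(2\mu'-\mu)}\sim\vartheta e^{-\mu}\Psi.$$

The last relation uses $\Psi\sim1+2\mu/s$.

Fix $\varepsilon<1/2$. Call an index with $G+D>1$ regular if $D\le\varepsilon$ and $G\le1+\varepsilon$, and irregular otherwise. Then

$$E[1+G+D;\ \text{irregular}]\le Ce^{-(1+\varepsilon)\mu}+Ce^{-\mu}E[(1+D)e^{\mu D};D>\varepsilon]=o(e^{-\mu}).$$

The points $z_i$ have intensity $\mu$, so irregular indices produce a point of $\mathcal B\cap Q$ with probability $o(\mu e^{-\mu})$.

The windows of a regular index are centred within $2\varepsilon$ of $z_i+1/2$. Two regular indices require two disjoint gaps longer than $1-\varepsilon$. The expected number of such pairs in a bounded interval is $O(\mu^2e^{-2(1-\varepsilon)\mu})=o(\mu e^{-\mu})$. Bonferroni's inequalities, followed by $\varepsilon\to0$, complete the proof. □

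We return to the time series. With $\vartheta(x)$ evaluated at $p(x)$ and $q(x)$, define

$$\rho_n(x)=\frac{\kappa n}{N}\,\vartheta(x)\{N\lambda(x)\}^de^{-N\lambda(x)}\,\Psi\big(N\lambda(x),Ng(x)\{p(x)-q(x)\}\big),$$

and put $\Lambda_n(h)=\int_A\rho_n(x)\,dx$.

**Theorem 3.3.** *Suppose A1–A3 hold. For every bandwidth sequence with $nh^d\asymp\log n$,*

$$P(H_n\le h)-\exp\{-\Lambda_n(h)\}\to0.$$

*Proof.* Rescale $h$ so that $|S|=1$. Passing to subsequences, assume $\Lambda_n\to\Lambda\in[0,\infty]$. Call a cube $Q$ *bad* for a sample if $x+hS$ is separated for some $x\in Q$, and call $\int_Q\rho_n$ its *mass*.

*Step 1: blocks.* Put

$$m=\lceil\log^3n\rceil,\qquad n_2=\lfloor n/(m\log^2n)\rfloor,\qquad n_1=\lfloor n/m\rfloor-n_2.$$

Split the sample into $m$ big blocks of length $n_1$, each followed by a small block of length $n_2$. Add the remainder to the last small block.

The joint law of at most $m$ blocks, separated by gaps of at least $n_2$, is within total variation distance $m\beta(n_2)$ of the product of their laws (Yu [25]). By A1 this distance is $o(1/m)$.

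Let $\mathcal P_\pm$ be the union of a Poisson number, with mean $m_\pm=m\pm m^{3/5}$, of independent copies of a big block. Construct both from one sequence of copies. By Chernoff's bound, except with probability $o(1/m)$, the sample $\mathcal P_-$ uses at most $m-2$ copies and $\mathcal P_+$ uses at least $m$. Note also that $m_\pm n_1=n\{1+o(1/\log n)\}$.

*Step 2: a product formula.* Fix $k$ and $b>0$. Let $Q_1,\dots,Q_k$ be cubes of side $bh$, with centres $x_i$ within distance $O(h)$ of $A$, such that the sets $Q_i+hS$ are disjoint. We claim that, uniformly over such cubes,

$$P(Q_1,\dots,Q_k\text{ are all bad for }\mathcal P_\pm)\sim\prod_{i=1}^k\int_{Q_i}\rho_n.\tag{16}$$

Put $D=\bigcup_i(Q_i+hS)$. Given that a specified observation lies at $x\in D$, A2 bounds the probability that another observation of its block lies in $D$ by

$$C(n_1h^d+h)=O(\log^{-2}n).$$

The blocks with exactly one point in $D$ produce a labelled Poisson process on $D$. Each label is either impossible or has a Lipschitz probability bounded away from zero. On $Q_i+hS$, the intensity of each label is therefore

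$$ng(x_i)P(\text{label}\mid X_t=x_i)\{1+o(1/\log n)\}.\tag{17}$$

The blocks with several points in $D$ are independent of this process, and their expected number is $O(1/\log n)$. Adding points cannot make a cube bad. Ignoring these blocks thus changes the left side of (16) by a factor $1+o(1)$.

On each of the disjoint sets $Q_i+hS$, sandwich (17) between homogeneous intensities. After rescaling by $1/h$, these have $\nu=Ng(x_i)+o(1)$. Theorem 3.2 and (8) give the probability $\{1+o(1)\}(bh)^d\rho_n(x_i)$ for each cube. Since $Nh\to0$, (8) also gives $\rho_n(x')\sim\rho_n(x)$ uniformly for $\|x-x'\|=O(h)$. This proves (16).

Now consider a family $\mathcal Q$ of such cubes, with disjoint enlargements $Q+hS$ and total mass tending to $\Lambda'<\infty$. The largest mass tends to zero by (7). By (16), the factorial moments of the number of bad cubes converge to those of a Poisson variable with mean $\Lambda'$. Hence

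$$P(\text{some }Q\in\mathcal Q\text{ is bad for }\mathcal P_\pm)\to1-e^{-\Lambda'}.\tag{18}$$

*Step 3: tiling.* The part of $A$ within distance $1/N$ of a minimiser of $\lambda$ has volume at least $cN^{-d}$. Together with (7), this gives

$$cnN^{-1}e^{-N\lambda_*}\le\Lambda_n\le CnN^{2d-1}e^{-N\lambda_*}.\tag{19}$$

Similarly, an $O(h)$-neighbourhood of $\partial A$ has mass $O(hN^{2d}\Lambda_n)=o(\Lambda_n)$.

Choose $b$ with $S\subset(-b/2,b/2)^d$, and fix an integer $L$. Tile space by cubes of side $(L+1)bh$. Divide each tile into a core of side $Lbh$, placed in a fixed corner, and small cubes of side $bh$. The cores have disjoint enlargements.

Put $\theta=\{L/(L+1)\}^d$. The cores of the tiles contained in $A$ have total mass $\{\theta+o(1)\}\Lambda_n$. The rest of $A$ is covered by small cubes of total mass $\{1-\theta+o(1)\}\Lambda_n$.

*Step 4: upper bound.* Suppose $\Lambda<\infty$. Discard the small blocks and pass to $\mathcal P_-$ by Step 1. Lemma 2.1, (16) and (18) give

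$$\limsup P(H_n>h)\le1-e^{-\theta\Lambda}+(1-\theta)\Lambda.$$

The right side tends to $1-e^{-\Lambda}$ as $L\to\infty$.

*Step 5: lower bound.* If $\Lambda<\infty$, let $\mathcal Q$ be the cores of the tiles contained in $A$, so that $\Lambda'=\theta\Lambda$. If $\Lambda=\infty$, choose a subfamily whose mass tends to an arbitrary finite $\Lambda'$. By Step 1 and (18) for $\mathcal P_+$, some cube of $\mathcal Q$ is bad for the big blocks with probability at least $1-e^{-\Lambda'}-o(1)$.

Suppose such a cube $Q$ is not bad for the full sample. Then some small block $j$ visits $Q+hS$. Moreover, $Q$ is bad for the $m-2$ big blocks that remain after removing the two nearest to block $j$.

For fixed $j$, apply Step 1 to these $m-2$ blocks together with small block $j$. The probability that both events occur for some $Q$ is at most

$$Cn_2h^d\sum_{Q\in\mathcal Q}P(Q\text{ is bad for }\mathcal P_-)+o(1/m)=o(1/m).$$

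Summing over $j$ gives $\liminf P(H_n>h)\ge1-e^{-\Lambda'}$. Letting $\Lambda'\uparrow\Lambda$ completes the proof. □

We can now make the limit law explicit. In the unbalanced case of A4, take $\alpha,\alpha'$ from (6), and put

$$\tau=\frac{1-p(x_*)}{p(x_*)-q(x_*)},\qquad \Delta=\begin{cases}\tau^{-\alpha}\sum_{k=1}^da_{k-1}\tau^k,&d\ge2,\\ 2(1+\tau)^2/(2+\tau),&d=1.\end{cases}$$

In the balanced case, put instead $\alpha=d$, $\alpha'=0$ and $\Delta=2/d!$. Define

$$b_n=\log n+(d-1-\gamma+\alpha)\log\log n+\alpha'\log\log\log n+\log(\kappa\lambda_*J\Delta).$$

Finally, let $H_n^0\le H_n$ be the supremum of the bandwidths for which some window centred in $A$ is pure.

**Theorem 3.4.** *Suppose A1–A3 hold.*

*(a) We have $n|S|\lambda_*H_n^d=\log n+O_p(\log\log n)$.*

*(b) If A4 also holds, then for every real $t$,*

$$P(n|S|\lambda_*H_n^d-b_n\le t)\to\exp(-e^{-t}).$$

*(c) If A4 holds and $d\ge2$, then $n\{H_n^d-(H_n^0)^d\}\to\infty$ in probability. Moreover, along some deterministic bandwidth sequence, with probability tending to one, no window centred in $A$ is pure and yet the LLML estimator fails to exist somewhere in $A$.*

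*Proof.* Write $z=N\lambda_*$.

(a) By (19), $\Lambda_n\to\infty$ for $z=\log n-2\log\log n$, and $\Lambda_n\to0$ for $z=\log n+2d\log\log n$. Apply Theorem 3.3.

(b) In the unbalanced case, put $\tau(x)=\{1-p(x)\}/\{p(x)-q(x)\}$ and $\mu=N\lambda(x)$. Uniformly near $x_*$,

$$\Psi=1+\sum_{k=1}^d\tau(x)^kF_{k-1}(\mu/\tau(x))+o(1).$$

By (6), $\vartheta\Psi\sim\Delta(x)\mu^\alpha(\log\mu)^{\alpha'}$, where $\Delta(x)$ is continuous and $\Delta(x_*)=\Delta$. In the balanced case, $\vartheta=1$ and $\Psi(\mu,0)\sim2\mu^d/d!$, so the same relation holds.

When the minimiser is unique, the complement of any neighbourhood of it contributes an exponentially small fraction of $\Lambda_n$, by (7). In all cases, A4 therefore gives

$$\Lambda_n\sim\kappa\lambda_*J\Delta\;nz^{d-1-\gamma+\alpha}(\log z)^{\alpha'}e^{-z}.$$

At $z=b_n+t$ this tends to $e^{-t}$, and Theorem 3.3 applies.

(c) Let $N\asymp\log n$, and take a maximal set of points $x_i\in A$ at mutual distances at least $h/N$. If some window centred in $A$ is pure, so is some $x_i+(1-C/N)hS$. By (17), this has probability at most $Ce^{-N\lambda(x_i)}$ for $\mathcal P_-$. Comparing the sum over $i$ with an integral and using A4, we get

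$$P(H_n^0>h)\le CnN^{d-1}\int_Ae^{-N\lambda(x)}dx+o(1)\le Cnz^{d-1-\gamma}e^{-z}+o(1).$$

For $d\ge2$ we have $\alpha+\alpha'>0$, so $b_n-\log n-(d-1-\gamma)\log\log n\to\infty$. Take $z$ midway between $b_n$ and $\log n+(d-1-\gamma)\log\log n$. Then $P(H_n^0>h)\to0$, while (b) gives $n|S|\lambda_*H_n^d-z\to\infty$ in probability. Both assertions follow. □

## 4. EXAMPLES

### 4.1 Two covariates

Let $d=2$, suppose A1 and A2 hold, and let $f$ and $g$ be constant on $A$. Then $\kappa=1$, $\gamma=0$ and $J=|A|$. For a binary response with success probability $q<1/2$, we have $\lambda_*=gq$ and $\tau=q/(1-2q)$. For a Poisson response with mean $v$, we have $\lambda_*=g(1-e^{-v})$ and $\tau=e^v-1$.

By [20], $a_0=a_1=8/3$ for a square. For a disc, $a_0=a_1=a_\circ$, where $a_\circ=2\pi^{2/3}(2/3)^{1/3}\Gamma(5/3)\approx3.38$. Theorem 3.4 gives the following centrings.

| Case | $b_n-\log(n\lambda_*\lvert A\rvert)$ |
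|---|---|
| unbalanced, product kernel | $\log\log n+\log\log\log n+\log\{\tfrac83\tau(1+\tau)\}$ |
| unbalanced, spherical kernel | $\tfrac43\log\log n+\log\{a_\circ\tau^{2/3}(1+\tau)\}$ |
| success probability $1/2$, either kernel | $3\log\log n$ |

In the unbalanced case, a polygonal support eventually needs a smaller window area than a smooth one. Among smooth supports, ellipses have the largest centring, by the affine isoperimetric inequality.

### 4.2 A binary time series

The simulation in [17] uses $W_t=\cos(2W_{t-1})+\epsilon_t$ with independent standard normal errors. The response is $Y_t=I(W_t>0)$, the covariate is $X_t=W_{t-1}$, and $A=S=[-1,1]$. The chain satisfies Doeblin's condition and has bounded transition densities. Its stationary density is a positive Gaussian convolution. Hence A1–A3 hold.

With $\Phi$ the standard normal distribution function,

$$\lambda(x)=g(x)\Phi(-|\cos2x|),\qquad\lambda_*\le\lambda(0)\le\Phi(-1)/\sqrt{2\pi}<0.064.$$

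Theorem 3.4(a) gives $nH_n/\log n\to1/(2\lambda_*)>7.8$ in probability. At $n=200$, the smallest sample size used in [17], this leading term for $H_n$ exceeds $0.2$. This is only an asymptotic approximation, but it suggests that existence can restrict the bandwidth in moderate samples.

## 5. CONCLUSION

Under A1–A3, the LLML estimator begins to exist throughout $A$ when $nh^d|S|\lambda_*$ reaches about $\log n$. Under A4 the transition follows a Gumbel law, which depends on the time series only through the law of one observation. For $d\ge2$, the last failures then come from separated windows that are not pure.

Existence does not imply accuracy, and we have not studied the size of the estimator just above the threshold. That question remains open, as do the corresponding limit laws for local polynomials of higher degree and for sets $A$ that reach the boundary of the support of $X_t$.
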